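# The cost of not knowing the instrumental basis functions: sharp oracle inequalities under polynomially weak overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-adaptive estimators of treatment effects try to avoid extreme propensity scores by discarding features that do not predict the outcome. For the highly adaptive lasso, these features form a continuum of indicator basis functions. We determine how much of the gain from discarding them can be obtained uniformly over distributions. We consider a treatment-specific mean with a bounded outcome, an outcome regression of bounded variation, and a fixed number $p$ of continuous covariates whose copula density is bounded above and below. The propensity score is unknown and may tend to zero. It is assumed to be nonincreasing up to a constant factor and to satisfy a doubling condition, which allows polynomial decay. We construct a tuning-free estimator whose mean squared error is at most a constant times $(\log n)^{(p+1)/2}$ times the minimax risk of an oracle that knows the instrumental basis functions and the propensity score. No estimator can improve the order of this factor over the class. For power-law propensity scores with an exponent above one, the optimal factor is $(\log n)^{\max(1,p/2)}$. The same estimator attains it, whereas every linear estimator with outcome-free weights loses a power of $n$. No minimum signal strength is assumed.

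## 1 Introduction

Observational studies estimate the effect of a treatment by adjusting for covariates. Adjustment is costly when treatment is rare at some covariate values, because the nonparametric efficiency bound involves the mean of the inverse propensity score. When this mean is infinite, root-$n$ estimation is generally impossible (Khan and Tamer, 2010). Minimax rates and valid intervals are available under such weak overlap (Armstrong and Kolesár, 2021; Mou et al., 2023; Dorn, 2025), but the rates can be slow.

Much of this cost may be unnecessary. A covariate that predicts treatment but not the outcome, often called an instrument, needs no adjustment. Shortreed and Ertefaie (2017) used a fitted outcome regression to screen such covariates out of a parametric propensity score model. Ju, Benkeser and van der Laan (2020) carried the idea over to the highly adaptive lasso (HAL; Benkeser and van der Laan, 2016). Their outcome highly adaptive lasso screens individual *instrumental basis functions*. It can therefore aim to remove the tail of a confounder, or an interaction between two confounders.

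This proposal belongs to a growing family of super-efficient estimators (Benkeser, Cai and van der Laan, 2020; van der Laan et al., 2023; Waagepetersen et al., 2026). Their theory gives a limit distribution at a fixed law, or locally within an oracle submodel, under conditions on the selection step. Such limits can conceal poor performance when some confounding is present but hard to detect (Leeb and Pötscher, 2008). With a continuum of basis functions there is ample room for this at every sample size. It has remained unclear whether *any* estimator comes close, at all distributions simultaneously, to an analyst who is told which basis functions are instrumental.

In this work we answer that question for the class of designs described in the abstract. We first give a formula, exact up to constants, for the risk of the informed analyst. We then construct an estimator that matches this risk within a factor of order $(\log n)^{(p+1)/2}$, and prove that the order is optimal over the class. If the propensity score is at least $\eta$, the factor is also bounded by a constant times $\{1+\log(1/\eta)\}^{(p+1)/2}$. Thus a gain that can be polynomial in $n$ or $1/\eta$ is available uniformly at a polylogarithmic price.

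Our criterion is the risk inflation of Donoho and Johnstone (1994) and Foster and George (1994). Armstrong, Kline and Sun (2023) use a related criterion to combine one restricted and one unrestricted estimator. The closest mathematical work concerns linear functionals in Gaussian models. Lepski (1990) and Brown and Low (1996) established a logarithmic price for adaptation. Cai and Low (2004) treated finite unions of convex sets, where linear estimators can fail. Collier et al. (2018) treated the sum of a sparse vector, whose square-root transition underlies our exponent. We draw on all of these ideas. The new ingredients are a reduction of arbitrary sets of HAL knots to nearly orthogonal blocks of very unequal variance, and a selection rule for these blocks that works with an unknown, nonsmooth design.

Section 2 introduces the model and the oracle. Section 3 presents the estimator and the main results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

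## 2 Background

### 2.1 Identification of the average treatment effect

We observe $n\ge2$ independent copies of $O=(W,A,Y)$. Here $W$ is a vector of $p$ covariates, $A$ is a binary treatment, and $Y=Y^{(A)}$ for counterfactual outcomes $Y^{(0)},Y^{(1)}\in[0,1]$. We assume that $A$ is independent of $Y^{(1)}$ given $W$. The outcome regression and propensity score are
$$\bar Q_0(w)=E(Y^{(1)}\mid W=w),\qquad \bar G_0(w)=\mathrm{pr}(A=1\mid W=w).$$
Wherever $\bar G_0>0$, we have $\bar Q_0(w)=E(Y\mid A=1,W=w)$.

As in Ju, Benkeser and van der Laan (2020), we study $\psi_0=E\{\bar Q_0(W)\}$. The average treatment effect is the difference of two such means. Our upper bounds apply to each arm that satisfies the assumptions below, and the covariates may be coded differently in the two arms.

We take the covariates to have continuous marginal distributions. Our estimator uses only their ranks, so without loss of generality each $W_j$ is uniform on $[0,1)$. Inequalities between vectors are coordinatewise. For a constant $c\geq1$, we assume:

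**(A1)** The density $q_0$ of $W$ satisfies $c^{-1}\le q_0\le c$.

**(A2)** $\bar G_0(0)\ge c^{-1}$, and for all $w\le w'$,
$$\bar G_0(w')\le c\,\bar G_0(w),\qquad \bar G_0\{(\mathbf 1+w)/2\}\ge c^{-1}\bar G_0(w).$$

Under (A2), treatment becomes rare at large covariate values, and halving all tail probabilities reduces the propensity score by at most a constant factor. Neither continuity nor $E\{1/\bar G_0(W)\}<\infty$ is required. The leading example is the power law
$$c^{-1}\le \bar G_0(w)\Big/\prod_{j=1}^p(1-w_j)^{\beta_j}\le c,\qquad \beta_1,\dots,\beta_p\ge0, \tag{1}$$
which satisfies (A2) with a larger constant. It arises from independent standard exponential covariates $X_j$ when the logit of the propensity score is $-\sum_j\beta_jX_j$ plus any bounded function. Products, averages, maxima and minima of scores satisfying (A2) again satisfy it, with a new constant.

### 2.2 Highly adaptive lasso and instrumental basis functions

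For a knot $s\in[0,1)^p$, let $\phi_s(w)=1(w\ge s)$. The HAL model assumes that
$$\bar Q_0(w)=\int\phi_s(w)\,d\mu_0(s),\qquad \|\mu_0\|\le M, \tag{2}$$
where $\mu_0$ is a signed measure, $\|\cdot\|$ is total variation, and $M\geq1$. This is the usual bound on the sectional variation norm (van der Laan, 2017). The knot $0$ gives the intercept, and knots with some zero coordinates give lower-order terms.

Let $S$ be any Borel set of knots that contains $0$ and carries $\mu_0$. The basis functions with knots outside $S$ are instrumental. For example, a variable $W_j$ is an instrument if $S\subset\{s:s_j=0\}$.

### 2.3 Oracle risk

Fix $q_0$ and $\bar G_0$. Let $\mathcal M(S)$ contain all laws with this design that satisfy (2) with $\mu_0$ carried by $S$. The oracle risk is
$$R_n(S)=\inf_T\sup_{P_0\in\mathcal M(S)}E(T-\psi_0)^2,$$
where the estimator $T$ may depend on $S$, $q_0$, $\bar G_0$ and $M$. The *risk inflation* of an estimator that does not depend on $S$ is
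$$\Lambda_n(T)=\sup_S\ \sup_{P_0\in\mathcal M(S)}\frac{E(T-\psi_0)^2}{R_n(S)}\ \geq 1.$$
The supremum includes sets and coefficients that change with $n$.

Below, $C$ denotes a positive constant that depends only on $(p,c,M)$, and on $\beta$ when (1) is assumed. We write $x\asymp y$ for $C^{-1}y\le x\le Cy$.

## 3 Methodology

### 3.1 What the oracle can achieve

Put $z_j(s)=-\log_2(1-s_j)$. For $k\in\{0,1,2,\dots\}^p$, write $|k|=\sum_j|k_j|$ and define
$$\chi_k(s)=\prod_{j=1}^p\{1-|z_j(s)-k_j|\}_+,\qquad B_k=\{s:\chi_k(s)>0\},$$
$$v_k=2^{-|k|},\qquad \sigma_k^2=\int_{B_k}\frac{dw}{\bar G_0(w)}.$$
The functions $\chi_k$ sum to one. Each point lies in at most $2^p$ of the *blocks* $B_k$, and $B_k$ has volume of order $v_k$. With $F_0(s)=\mathrm{pr}(W\ge s)$,
$$\psi_0=\sum_k\theta_k,\qquad \theta_k=\int\chi_k(s)F_0(s)\,d\mu_0(s). \tag{3}$$

Let $J(S)=\{k:B_k\cap S\ne\emptyset\}$ index the active blocks, so that $\theta_k=0$ for $k\notin J(S)$. Although a basis function extends to the most extreme covariate values, $\theta_k$ can be estimated from treated observations in $B_k$ alone. This suggests the quantity
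$$V_n(S)=\inf_{t>0}\Big\{nt^2+\sum_{k\in J(S):\,v_k>t}\sigma_k^2\Big\}.$$

**Theorem 1.** *Under (A1) and (A2), $R_n(S)\asymp V_n(S)/n$ for every $S$ and $n$. In particular, the oracle attains the root-$n$ rate for a fixed $S$ if and only if $1/\bar G_0$ is integrable over the union of the blocks that meet $S$.*

### 3.2 Proposed estimator

Let $\mathcal K=\{k:v_k\ge n^{-1/2}\}$. This set has at most $C(\log n)^p$ elements.

*Construct balancing weights*

(i) Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Within a half, let $\hat s_j$ be the fraction of observations with $W_j<s_j$, and let $\hat F(s)$ be the fraction with $W\ge s$. Set $U_k(s)=\chi_k(\hat s)\hat F(s)$, read as zero when $\hat F(s)=0$.

(ii) For $K\subset\mathcal K$, let
$$r(K)=\min_\gamma\Big[\max_s\Big|\sum_i\gamma_iA_i\phi_s(W_i)-\sum_{k\in K}U_k(s)\Big|+\Big(\sum_i\gamma_i^2\Big)^{1/2}\Big],$$
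where $i$ runs over that half. Let $T(K)=\sum_i\gamma_iA_iY_i$, using the minimizer of least norm. Subscripts 1 and 2 will indicate the half.

*Order the blocks using the first half*

(iii) Let $\hat W_i$ be the value of $\hat s$ at $s=W_i$, and let $N_k$ count the treated observations with $\hat W_i\in B_k$. For $k\in\mathcal K$, compute
$$Z_k=\frac{N_k\,|T_1(\{k\})|}{v_k^2}+\frac{N_k^{1/2}}{v_k}.$$

(iv) Add blocks in decreasing order of $Z_k$, with ties broken in a fixed way. This gives a nested sequence of sets from $\emptyset$ to $\mathcal K$.

*Compute the estimate using the second half*

(v) For $h=0,1,\dots,\lceil\frac12\log_2n\rceil$, let $K^{(h)}$ be the largest set in the sequence with $r_2(K^{(h)})\le2^hn^{-1/2}$. Form the interval
$$I_h=T_2(K^{(h)})\pm2^{h+1}(h/n)^{1/2}.$$

(vi) Start at the single point $I_0$. Move to the nearest point of $I_1$, then to the nearest point of $I_2$, and so on. Truncate the final point to $[0,1]$ and call it $\psi_n^*$.

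The procedure does not use $S$, $\bar G_0$, $q_0$, $c$ or $M$. Step (ii) is a finite convex program of the type used in minimax linear estimation (Donoho, 1994; Hirshberg and Wager, 2021). Ordering candidates before selecting among them resembles scalable collaborative targeted learning (Ju et al., 2019), and step (vi) is a variant of Lepski's method.

The important choice is the score in (iii). The standard error for block $k$ is about $v_kN_k^{-1/2}$, so $Z_k$ is one plus an absolute $t$-statistic, *divided again by the standard error*. Cheap blocks enter without evidence, while expensive blocks need strong evidence. As a result, the bias from omitting an active block is bounded in proportion to its variance. The total bias is then controlled by $V_n(S)$, however many blocks are active.

### 3.3 Oracle inequalities and their optimality

Let $\eta=\inf_w\bar G_0(w)$, which may be zero, and let $\ell_n=1+\log\min(n,1/\eta)$.

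**Theorem 2.** *Assume (A1) and (A2). For every $n\ge2$, the following hold.*

*(a) $\Lambda_n(\psi_n^*)\le C\ell_n^{(p+1)/2}$.*

*(b) Under (1) with $\beta_1>1$, $\Lambda_n(\psi_n^*)\le C(\log n)^{\max(1,p/2)}$.*

*(c) Under (1) with all $\beta_j>1$, for every $S$ and every $P_0\in\mathcal M(S)$,*
$$E(\psi_n^*-\psi_0)^2\le C\,R_n(S)\,\big[\log\{e+nR_n(S)\}\big]^{\max(1,p/2)}.$$

In the setting of (c), the estimator attains the root-$n$ rate, with no logarithmic loss, whenever the oracle does. The next theorem shows that (a) and (b) cannot be improved, even when the design is known.

**Theorem 3.** *Let $T$ be any estimator, which may depend on $q_0$, $\bar G_0$ and $M$.*

*(a) Let $c\ge2^{p+1}$ and $q_0\equiv1$. For each $\eta\in[0,1]$ there is a propensity score with infimum $\eta$, satisfying (A2) and not depending on $n$ or $T$, under which $\Lambda_n(T)\ge C^{-1}\ell_n^{(p+1)/2}$ for all $n$.*

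*(b) Under (A1) and (1) with $\beta_1>1$, $\Lambda_n(T)\ge C^{-1}(\log n)^{\max(1,p/2)}$.*

*(c) In the setting of (b), suppose that $T=\gamma_0+\sum_i\gamma_iY_i$, where the coefficients depend on the sample only through covariates and treatments. Then $\Lambda_n(T)\ge C^{-1}n^{(\beta_1-1)/(2\beta_1)}$.*

Part (c) covers inverse probability weighting, trimming, matching and balancing, provided they are tuned without the outcomes.

Some restriction such as (A2) is necessary for a comparison with the oracle. Take $p=1$, with $\bar G_0=0$ on $[1/3,2/3)$ and $\bar G_0=1/2$ elsewhere. The sets $\{0,1/3\}$ and $\{0,2/3\}$ both have oracle risk $O(1/n)$. Yet $\bar Q_0=\phi_{1/3}$ and $\bar Q_0=\phi_{2/3}$ can generate the same observed law, so every estimator has risk inflation at least of order $n$. Without (A2), it still suffices to have overlap on the active blocks.

**Proposition 1.** *Assume (A1), and let $\bar G_0$ be arbitrary. Soft-threshold each $T_2(\{k\})$ at $\{M+(\log n)^{1/2}\}r_2(\{k\})$, sum over $\mathcal K$, and truncate to $[0,1]$. For every $S$, the mean squared error of this estimator on $\mathcal M(S)$ is at most $Cn^{-1}(\log n)\big(\sum_{k\in J(S)}\sigma_k\big)^2$.*

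### 3.4 Statistical inference

Assume (A1) and (A2). Suppose the analyst is prepared to assume that $R_n(S)\le\rho^2$ for the unknown true $S$. This is an overlap assumption on the active blocks only. By Theorem 2 and Chebyshev's inequality, the interval
$$\psi_n^*\pm C\alpha^{-1/2}\rho\,(\log n)^{(p+1)/4}$$
has coverage at least $1-\alpha$ at every sample size, uniformly over all such laws. Unlike the point estimate, it requires bounds on $c$ and $M$.

Without such an assumption, intervals cannot adapt. For $\alpha<1/2$, any interval valid on all of $\mathcal M([0,1)^p)$ has expected length at least of order $R_n([0,1)^p)^{1/2}$ at a law with $\bar Q_0\equiv1/2$. This follows from the proof of Theorem 1, and is an instance of a phenomenon described by Low (1997).

## 4 Examples

Table 1 evaluates Theorems 1 and 2 in three settings. The column "No screening" gives the minimax risk $R_n([0,1)^p)$ when no basis function is excluded. The last column gives an upper bound for $\psi_n^*$, which is not told the structure of $\bar Q_0$.

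**Table 1.** Orders of mean squared error.

| $p$ | $\bar G_0(w)$ | Structure of $\bar Q_0$ | No screening | Oracle | $\psi_n^*$ |
|---|---|---|---|---|---|
| 1 | $(1-w)^\beta$, $\beta>1$ | constant above the median | $n^{-2/(1+\beta)}$ | $n^{-1}$ | $n^{-1}$ |
| 2 | $(1-w_1)^\beta$, $\beta>1$ | function of $w_2$ | $n^{-2/(1+\beta)}$ | $n^{-1}$ | $n^{-1}\log n$ |
| 2 | $\{1-(w_1+w_2)/2\}^\beta$, $\beta>2$ | additive | $n^{-4/(2+\beta)}$ | $n^{-1}$ | $n^{-1}(\log n)^{3/2}$ |

To check the entries, note that $\sigma_k^2$ is of order $2^{(\beta-1)k}$, $2^{(\beta-1)k_1-k_2}$ and $2^{\beta\min(k_1,k_2)-|k|}$ in the three rows. The sums over $v_k>t$ are of order $t^{1-\beta}$, $t^{1-\beta}$ and $t^{1-\beta/2}$, while the sums over $J(S)$ are finite.

The first row is a version of the motivating example of Ju, Benkeser and van der Laan (2020). The second has a whole variable as an instrument. In the third, both variables can be confounders over their entire range, and only their interactions are instrumental.

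## 5 Discussion

For the designs considered here, the benefit of screening instrumental basis functions survives a uniform analysis, and we have found the exact order of the worst-case price. The price exceeds the familiar single logarithm because many individually undetectable basis functions can bias the estimate in the same direction.

The results have limits. They concern a new estimator and do not give an oracle inequality for the outcome highly adaptive lasso itself. We obtain orders of risk, not a limit distribution. The constants grow quickly with $p$ and $M$, and we have not studied numerical performance. Assumption (A2) requires a known direction in which treatment becomes rare. It also excludes designs in which a very low value of one unbounded covariate offsets a very high value of another, such as a probit model in the sum of two Gaussian covariates. These designs, and treatments given at several time points, are outside our theorems.

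## Appendix

### A.1 Preliminaries

We write $\|X\|_d=(E|X|^d)^{1/d}$, and constants may depend on a fixed $d\geq2$. Let $w_k$ be the point with $z(w_k)=k$. It lies in $B_k$ and in no other block. Put
$$g_k=\bar G_0(w_k),\qquad m_k=nv_kg_k,\qquad a_k=v_k(1+m_k)^{-1/2}.$$
On the set $\{s:\max_j|z_j(s)-k_j|\le2\}$, (A1) gives $F_0\asymp v_k$ and (A2) gives $\bar G_0\asymp g_k$. Hence
$$\sigma_k^2\asymp nv_k^2/m_k\asymp na_k^2/\min(1,m_k). \tag{4}$$
Because the $\chi_k$ sum to one, any set $K$ of indices satisfies
$$\sup_s\sum_{k\in K}\chi_k(s)F_0(s)\le C\max_{k\in K}v_k,\qquad \sum_{k\in K}|\theta_k|\le C\max_{k\in K}v_k. \tag{5}$$
Since $0\in J(S)$, we also have $C^{-1}\le V_n(S)\le n$.

For $s\in B_k$ and $s'\in B_l$, the set $\{w\ge s\vee s'\}$ has volume at most $Cv_{k\vee l}=C2^{-|k-l|/2}(v_kv_l)^{1/2}$. On this set $\bar G_0\le C\min(g_k,g_l)$ by (A2). Therefore
$$0\le nE\{A\phi_s(W)\phi_{s'}(W)\}\le C\,2^{-|k-l|/2}(m_km_l)^{1/2}. \tag{6}$$
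The matrix $(2^{-|k-l|/2})$ has bounded row sums, and hence bounded operator norm.

**Lemma 1.** *Under (A1), there is a function $\omega_k$ with $|\omega_k|\le3^pc\,1_{B_k}$ almost everywhere and $\int\omega_k\phi_s\,dw=\chi_k(s)F_0(s)$ for every $s$.*

*Proof.* Let $\chi$ be one of the univariate factors of $\chi_k$. For bounded $f$, define
$$Lf(x)=\chi(x)f(x)-\chi'(x)\int_x^1f.$$
The product rule gives $\int_s^1Lf=\chi(s)\int_s^1f$. Since $|\chi'(x)|\le1/\{(1-x)\log2\}$, we have $|Lf|\le3\sup|f|$. Moreover, $Lf=0$ almost everywhere off $\{\chi>0\}$. Apply these operators to $q_0$, one in each coordinate, and use Fubini's theorem. ∎

For a finite set $K$ with $\sigma_k<\infty$ for all $k\in K$, define $\alpha_K(O)=A\sum_{k\in K}\omega_k(W)/\{q_0(W)\bar G_0(W)\}$. Lemma 1 and the bounded overlap of the blocks give
$$E(\alpha_K\phi_s)=\sum_{k\in K}\chi_k(s)F_0(s),\qquad E\alpha_K^2\le C\sum_{k\in K}\sigma_k^2. \tag{7}$$

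For lower bounds, let $P_f$ be the law of the sample when $Y^{(0)}=0$ and $Y^{(1)}$ is Bernoulli with conditional mean $1/2+f(W)$. Write $P_\circ$ for the case $f=0$. The likelihood ratio of one observation is $1+2Af(W)(2Y-1)$, so
$$E_\circ\Big(\frac{dP_f}{dP_\circ}\frac{dP_{f'}}{dP_\circ}\Big)=\{1+4E(Aff')\}^n\le\exp\{4nE(Aff')\}. \tag{8}$$
If $f$ is a nonnegative combination of basis functions with knots in $S$, and its coefficients sum to at most $1/2$, then the corresponding law belongs to $\mathcal M(S)$.

### A.2 Proof of Theorem 1

For the upper bound, take $K=\{k\in J(S):v_k>t\}$ and average $\alpha_KY$ over the sample. By (5) and (7), the bias is at most $Ct$ and the variance is at most $Cn^{-1}\sum_K\sigma_k^2$.

For the lower bound, let $t$ be the largest of $1,1/2,1/4,\dots$ such that
$$\Sigma:=\sum_{k\in K}\sigma_k^2\ge nt^2,\qquad\text{where } K=\{k\in J(S):v_k\ge t\}.$$
Such a $t$ exists because $\sigma_0>0$. Its maximality gives $V_n(S)\le5nt^2$.

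For $k\in K$, choose $s_k\in S\cap B_k$ and set $b_k=t\sigma_k^2/(v_k\Sigma)$. Using (4),
$$\sum_Kb_k\le1,\qquad\sum_Kb_kv_k=t,\qquad\sum_Km_kb_k^2\le Cnt^2/\Sigma\le C.$$
Let $f=\varepsilon\sum_Kb_k\phi_{s_k}$ with $\varepsilon\le1/2$. By (6), $nE(Af^2)\le C\varepsilon^2$. By (8), the total variation distance between $P_f$ and $P_\circ$ can be made as small as desired by taking $\varepsilon$ to be a small constant. The two values of $\psi_0$ differ by at least $\varepsilon t/C$. Le Cam's two-point inequality gives $R_n(S)\ge t^2/C$.

For the last assertion of the theorem, $V_n(S)$ is at most $\sum_{J(S)}\sigma_k^2$. Conversely, if $V_n(S)$ stays bounded, then near-optimal values of $t$ tend to zero, which forces this sum to be finite. ∎

The claim about intervals in Section 3.4 uses the same pair with $S=[0,1)^p$. Take the total variation distance to be at most $(1-2\alpha)/2$. Under $P_\circ$, a valid interval then contains both values of $\psi_0$ with probability at least $(1-2\alpha)/2$.

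### A.3 Bounds for the balancing weights

In this subsection we work within one half of the sample, with size $n'$ and empirical measure $\mathbb P$. Orthants form a VC class. Theorem 2.14.1 of van der Vaart and Wellner (1996) therefore gives, for any fixed function $f$,
$$\Big\|\sup_s|(\mathbb P-P_0)(f\phi_s)|\Big\|_d\le Cn^{-1/2}\big\|(\mathbb Pf^2)^{1/2}\big\|_d. \tag{9}$$

Define
$$\epsilon_k=\sup_s|U_k(s)-\chi_k(s)F_0(s)|,\qquad \zeta(K)=\sum_i\gamma_iA_i\{Y_i-\bar Q_0(W_i)\},$$
where $\gamma$ is the weight vector for $K$. Integrating the imbalance against $\mu_0$ gives
$$\Big|T(K)-\sum_K\theta_k\Big|\le Mr(K)+M\sum_K\epsilon_k+|\zeta(K)|. \tag{10}$$
Conditionally on all covariates and treatments, Hoeffding's inequality gives
$$\mathrm{pr}\{|\zeta(K)|>y\,r(K)\}\le2e^{-2y^2}\qquad(y\geq0). \tag{11}$$

**Lemma 2.** *Let $k\in\mathcal K$, let $K\subset\mathcal K$ be nonrandom, and let $t\ge0$. Part (a) holds under (A1), and the other parts under (A1) and (A2).*

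*(a) $\|\epsilon_k\|_d\le C(v_k/n)^{1/2}$. Hence $\epsilon:=\sum_{\mathcal K}\epsilon_k$ satisfies $\|\epsilon\|_d\le Cn^{-1/2}$.*

*(b) $\|1+N_k\|_d\le C(1+m_k)$, $\ \|(1+N_k)^{-1}\|_d\le C/(1+m_k)$, and $\mathrm{pr}(N_k\ge1)\le Cm_k$.*

*(c) $\|r(K)\|_d\le C\big\{t+\big(\sum_{k\in K:\,v_k>t}a_k^2\big)^{1/2}+\sum_K(v_k/n)^{1/2}\big\}$.*

*(d) $\|T(\{k\})-\theta_k\|_d\le Ca_k$.*

*Proof.* Let $\mathcal E$ be the event that $|z_j(\hat s)-z_j(s)|\le1/4$ for all $j$ and all $s_j\le1-n^{-1/2}/8$. Apply Chernoff's inequality at the points $1-s_j=2^{-i/8}$, and use monotonicity between them. This gives $\mathrm{pr}(\mathcal E^c)\le C\exp(-n^{1/2}/C)$. We have $\epsilon_k\le1$, $N_k\le n$ and $v_k\geq n^{-1/2}$, and (A2) implies $n^{-C}\le m_k\le n$. The event $\mathcal E^c$ therefore contributes negligibly to the bounds in (a) and (b).

(a) On $\mathcal E$, both $U_k(s)$ and $\chi_k(s)$ vanish unless $\max_j|z_j(s)-k_j|<2$. For such $s$,
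$$|U_k(s)-\chi_k(s)F_0(s)|\le|\hat F(s)-F_0(s)|+Cv_k\sum_j2^{k_j}|\hat s_j-s_j|.$$
Apply (9) with $f$ the indicator of $\{z(W)\ge k-2\cdot\mathbf 1\}$, and then with $f$ the indicator of $\{z_j(W)\ge k_j-2\}$. The resulting bounds are $C(v_k/n)^{1/2}$ and $Cv_k(2^{k_j}/n)^{1/2}\le C(v_k/n)^{1/2}$. The bound on $\epsilon$ follows because $\sum_kv_k^{1/2}<\infty$.

(b) Let $N_k^-$ and $N_k^+$ count the treated observations with $\max_j|z_j(W)-k_j|$ below $1/2$ and below $2$, respectively. Both are binomial with means of order $m_k$, and $N_k^-\le N_k\le N_k^+$ on $\mathcal E$. The claims follow from standard binomial moment bounds.

(c) Let $K'=\{k\in K:v_k>t,\ m_k\ge1\}$, and insert $\gamma_i=\alpha_{K'}(O_i)/n'$ into the program. By (5) and (7),
$$r(K)\le\sup_s|(\mathbb P-P_0)(\alpha_{K'}\phi_s)|+(\mathbb P\alpha_{K'}^2/n')^{1/2}+C\max_{K\setminus K'}v_k+\sum_K\epsilon_k. \tag{12}$$
Now $\mathbb P\alpha_{K'}^2/n'\le C\sum_{K'}N_k^+/(ng_k)^2$. For $k\in K'$ we have $\|N_k^+\|_d\le Cm_k$ and $m_k/(ng_k)^2\le2a_k^2$. By (9) and Minkowski's inequality, the first two terms of (12) have norm at most $C(\sum_{K'}a_k^2)^{1/2}$. Each $k\in K\setminus K'$ satisfies $v_k\le t$ or $v_k^2\le2a_k^2$, which controls the third term. Part (a) controls the last.

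(d) For $k\in\mathcal K$ we have $1+m_k\le2nv_k$, so $v_k/n\le2a_k^2$. Combine (10) and (11) with parts (a) and (c), taking $t=0$. ∎

### A.4 Proof of Theorem 2

Fix $S$ and $P_0\in\mathcal M(S)$, and write $V=V_n(S)$. For $u>0$, define
$$H(u)=\sum_{k\in\mathcal K}\min\big(\sigma_k^2,\ u^{5/2}\sigma_k^{-1/2}\big).$$
We first show that, for every $u>0$,
$$nE(\psi_n^*-\psi_0)^2\le C\Big[\frac{V^2}{u^2}+\{V+H(u)\}\log\{e+V+H(u)\}\Big]. \tag{13}$$

Since $V\geq C^{-1}$, we can choose $t\ge n^{-1/2}$ such that
$$nt^2+\sum_{J_t}\sigma_k^2\le CV,\qquad\text{where } J_t=\{k\in J(S):v_k>t\}\subset\mathcal K.$$
Put $\lambda=n^{1/2}/u$ and $\hat K=\{k\in\mathcal K:Z_k\ge\lambda\}$. This set belongs to the nested sequence and depends only on the first half of the sample. For any $K$, let $\Delta(K)=\sum_{k\notin K}|\theta_k|$.

*Step 1: the successive projections.* By (10), the distance from $\psi_0$ to $I_h$ is at most $\Delta(K^{(h)})+M\epsilon+e_h$. Here $\epsilon$ refers to the second half, and
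$$e_h=2^hn^{-1/2}(M-h^{1/2})_++\big\{|\zeta_2(K^{(h)})|-2^h(h/n)^{1/2}\big\}_+.$$
The sets $K^{(h)}$ do not depend on the outcomes in the second half, so (11) applies conditionally. It bounds the second moment of the last term by $4^he^{-2h}/n$. The first term vanishes for $h\ge M^2$. Since $4e^{-2}<1$, the variable $\bar e=M\epsilon+\max_he_h$ satisfies $E\bar e^2\le C/n$.

After the move to $I_h$, the error is at most $\Delta(K^{(h)})+\bar e+\mathrm{length}(I_h)$. Each later interval contains a point within $\Delta(K^{(h)})+\bar e$ of $\psi_0$, because the sets $K^{(h)}$ increase. Projection onto that interval lands between this point and the current estimate. The bound therefore persists through all later moves and the final truncation.

Take the least $h$ with $r_2(\hat K)\le2^hn^{-1/2}$. It lies in the permitted range because $r_2\le1$, and it satisfies $K^{(h)}\supset\hat K$. With $X=nr_2(\hat K)^2$, we obtain
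$$n(\psi_n^*-\psi_0)^2\le C\{n\Delta(\hat K)^2+n\bar e^2+(1+X)\log(e+X)\}. \tag{14}$$

*Step 2: omitted blocks.* Inactive blocks contribute nothing to $\Delta(\hat K)$, and by (5) those with $v_k\le t$ contribute at most $Ct$. By (5) and Lemma 2(b), the contribution of the blocks in $J_t$ with $N_k=0$ has second moment at most
$$C\sum_{J_t}v_k^2\,\mathrm{pr}(N_k=0)\le C\sum_{J_t}a_k^2\le CV/n.$$
For any other omitted block, set $\hat a_k=v_kN_k^{-1/2}$. The inequality $Z_k<\lambda$ implies both $|T_1(\{k\})|<\lambda\hat a_k^2$ and $\lambda\hat a_k>1$. Thus
$$|\theta_k|\le\lambda\hat a_k\{\hat a_k+|T_1(\{k\})-\theta_k|\}.$$
By Lemma 2(b) and (d), the right side multiplied by $1(N_k\ge1)$ has $L^2$ norm at most $C\lambda a_k^2$. Minkowski's inequality now gives
$$nE\Delta(\hat K)^2\le C(V+V^2/u^2). \tag{15}$$

*Step 3: included blocks.* If $k\in\mathcal K\setminus J(S)$, then $\theta_k=0$. Lemma 2 and Hölder's inequality then give $\|Z_k\|_{10}\le C/a_k$. Also $Z_k=0$ when $N_k=0$. Consequently,
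$$\mathrm{pr}(k\in\hat K)\le C\min\{1,\ m_k,\ (\lambda a_k)^{-10}\}.$$
In particular, $\mathrm{pr}(k\in\hat K)^{1/2}\le C\min(1,m_k)^{1/4}(\lambda a_k)^{-5/2}$. Together with (4), this yields
$$na_k^2\,\mathrm{pr}(k\in\hat K)^{1/2}\le C\min\big(\sigma_k^2,\ u^{5/2}\sigma_k^{-1/2}\big).$$
Condition on the first half, apply Lemma 2(c) with $d=4$, and then use Minkowski's inequality:
$$\|X\|_2\le C\Big\{nt^2+\sum_{k\in\mathcal K:\,v_k>t}na_k^2\,\mathrm{pr}(k\in\hat K)^{1/2}\Big\}\le Cy,\qquad y=V+H(u).$$
Because $\log(e+X)\le\log(e+y)+X/y$, we have $E\{(1+X)\log(e+X)\}\le Cy\log(e+y)$. With (14) and (15), this proves (13).

*Step 4: choice of $u$.*

(a) Each summand of $H(u)$ is at most $u^2$, and at most $C\ell_n^p$ indices in $\mathcal K$ have $v_k\ge\eta^2$. The remaining indices satisfy $\sigma_k^2\le Cv_k/\eta\le Cv_k^{1/2}$, and these terms have a bounded sum. Thus $H(u)\le C(\ell_n^pu^2+1)$. Also $V\le C\min(n,1/\eta)$. Taking $u^2=V\ell_n^{-(p+1)/2}$ bounds the right side of (13) by $CV\ell_n^{(p+1)/2}$.

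(b) Under (1),
$$\log_2\sigma_k^2=\sum_j(\beta_j-1)k_j+O(1). \tag{16}$$
With $k_2,\dots,k_p$ fixed, the sum over $k_1$ in $H(u)$ is bounded by two geometric series, with total at most $Cu^2$. Thus $H(u)\le Cu^2(\log n)^{p-1}$. Taking $u^2=V(\log n)^{-p/2}$ gives the bound $CV\{\log n+(\log n)^{p/2}\}$.

(c) If all $\beta_j>1$, then $\sigma_k\ge C^{-1}$, and at most $C(1+|i|)^{p-1}$ indices have $2^i\le\sigma_k<2^{i+1}$. Hence $H(u)\le Cu^2\{\log(e+u)\}^{p-1}$. Write $L=\log(e+V)$. Taking $u^2=VL^{-p/2}$ gives the bound $CV(L+L^{p/2})$.

In each case Theorem 1 allows $V$ to be replaced by $nR_n(S)$. ∎

### A.5 Proof of Theorem 3

The following lemma combines a sparse mixture with a constrained risk argument in the style of Brown and Low (1996).

**Lemma 3.** *Assume (A1) and (A2). Suppose that $D$ blocks satisfy $\Gamma\le\sigma_k^2\le2\Gamma$ and $nv_k^2\ge\Gamma^2$, where $1\le D\le\Gamma^{1/4}$. If $\Gamma$ exceeds a constant depending only on $(p,c,M)$, then every estimator satisfies*
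$$\Lambda_n(T)\ge C^{-1}\max\{\log\Gamma,\ (D\log\Gamma)^{1/2}\}.$$

*Proof.* Write $x=\log\Gamma$ and $\Lambda=\max\{x,(Dx)^{1/2}\}$, so that $\Lambda\le\Gamma^{1/4}$ for large $\Gamma$. By (4), the given blocks have $m_k\ge\Gamma/C$ and $m_k^{-1/2}F_0(w_k)\asymp(\Gamma/n)^{1/2}$.

We construct a prior on $f$, using a small constant $\varepsilon$. In both cases below, the coefficients of $f$ sum to at most $1/2$ once $\Gamma$ is large. Let $S_f$ consist of $0$ and the knots of $f$. Let $\mathcal L$ be the likelihood ratio of the mixture of the $P_f$ with respect to $P_\circ$.

*Case $D\le x$.* Choose one of the blocks and let $f=\varepsilon(x/m_k)^{1/2}\phi_{w_k}$. By (6) and (8), $E_\circ\mathcal L^2\le\exp(C\varepsilon^2x)$. The parameter exceeds $1/2$ by at least $\delta=\varepsilon(x\Gamma/n)^{1/2}/C$, while Theorem 1 gives $R_n(S_f)\le C\Gamma/n$.

*Case $D>x$.* Let $f=\sum_k\xi_km_k^{-1/2}\phi_{w_k}$, summed over the $D$ blocks. The $\xi_k$ are independent Bernoulli variables with mean $\pi=\varepsilon(x/D)^{1/2}$. For an independent copy $\xi'$, (6) and (8) give
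$$E_\circ\mathcal L^2\le E\exp\Big(\sum_k\xi_ky_k\Big),\qquad y_k=C\sum_l2^{-|k-l|/2}\xi_l'.$$
We have $y_k\le C$ and $\sum_ky_k\le C\sum_l\xi_l'$. Averaging first over $\xi$ and then over $\xi'$ gives
$$E_\circ\mathcal L^2\le E\exp\Big(C\pi\sum_l\xi_l'\Big)\le\exp(CD\pi^2)=\exp(C\varepsilon^2x).$$
Let $\nu=D\pi=\varepsilon\Lambda$. For large $\Gamma$, the event $\nu/2\le\sum_k\xi_k\le2\nu$ has prior probability at least $3/4$. On this event the parameter exceeds $1/2$ by at least $\delta=\nu(\Gamma/n)^{1/2}/C$, while $R_n(S_f)\le C\nu\Gamma/n$.

*Conclusion in both cases.* Fix $\varepsilon$ so that $E_\circ\mathcal L^2\le\Gamma^{1/2}$. For large $\Gamma$ we have $n\delta^2\ge\Gamma$. On a set of prior probability at least $3/4$, the parameter is at least $1/2+\delta$ and $\delta^2/R_n(S_f)\ge\Lambda/C$.

We may assume that $\Lambda_n(T)\le\Lambda$. Since $R_n(\{0\})\le C/n$, the event $\mathcal A=\{|T-1/2|>\delta/2\}$ has
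$$P_\circ(\mathcal A)\le C\Lambda/\Gamma\le C\Gamma^{-3/4}.$$
By the Cauchy–Schwarz inequality, its probability under the mixture is at most $C\Gamma^{-1/8}\le1/4$. Some $f$ in the set above therefore has $P_f(\mathcal A)\le1/3$. The risk at this $f$ is at least $\delta^2/6$, so $\Lambda_n(T)\ge\Lambda/C$. ∎

We now prove the theorem. Since $\Lambda_n(T)\ge1$, we may assume that $\ell_n$ is large. Below, $C_0$ is a sufficiently large constant.

(a) Let $\kappa(0)=0$. Let $\kappa$ have slope one on each interval $[4^i,2\cdot4^i)$, $i\ge0$, and slope zero elsewhere. Define
$$\bar G_0(w)=\max\big\{\eta,\ 2^{-\sum_jz_j(w)-\kappa(z_1(w))}\big\}.$$
This satisfies (A2) with $c=2^{p+1}$. Let $b$ be the largest power of four with $b\le\ell_n/C_0$. Consider the $D=(2b-1)^p$ blocks with $2b<k_j<4b$ for all $j$.

On these blocks, $\kappa(z_1)$ equals a constant $\bar\kappa\in[b,2b]$. The second term in the maximum is at least $2^{-(4p+2)b}\ge\eta$. Changing variables from $w$ to $z$ shows that all these blocks have
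$$\sigma_k^2=\Gamma:=(2\log2)^p\,2^{\bar\kappa}.$$
Since $v_k\ge2^{-4pb}$, the conditions of Lemma 3 hold for large $C_0$ and $\ell_n$. Finally, $D\asymp\ell_n^p$ and $\log\Gamma\asymp\ell_n$.

(b) Let $b=\lfloor(\log n)/C_0\rfloor$. Consider the blocks with $b\le k_1\le2b$ and $k_j\le b\min\{1,(\beta_1-1)/(2p)\}$ for $j\ge2$. Their number is of order $b^p$, and (16) gives $\log\sigma_k^2\asymp b$ for each. By the pigeonhole principle, at least $b^{p-1}/C$ of them have $\sigma_k^2$ in a common interval $[\Gamma,2\Gamma]$, with $\log\Gamma\asymp b$. The other conditions of Lemma 3 hold for large $C_0$ and $n$, and the claim follows.

(c) Write $\Lambda=\Lambda_n(T)$, which we may assume finite. Under $P_\circ$, the conditional variance of $T$ is $\sum_i\gamma_i^2A_i/4$. Hence $E\sum_i\gamma_i^2A_i\le C\Lambda/n$.

Choose $k=(k_1,0,\dots,0)$ with $v_k\asymp n^{-1/(2\beta_1)}$, so that $m_k\asymp\sigma_k^2\asymp n^{1/2}v_k$. Let $f=\phi_{w_k}/2$. By the Cauchy–Schwarz inequality and (6), the means of $T$ under $P_f$ and $P_\circ$ differ by at most $C(\Lambda m_k/n)^{1/2}$. By Theorem 1, both biases are at most $C(\Lambda\sigma_k^2/n)^{1/2}$. The two parameters differ by at least $v_k/C$. Therefore $v_k^2\le C\Lambda n^{-1/2}v_k$, which is the claim. ∎

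### A.6 Proof of Proposition 1

We may assume that $\sum_{J(S)}\sigma_k<\infty$. Let $\tau_k$ be the threshold for block $k$, and let $\tilde\theta_k=\int U_k\,d\mu_0$, so that $|\tilde\theta_k-\theta_k|\le M\epsilon_k$. By (11), with probability at least $1-2|\mathcal K|n^{-2}$, every $T_2(\{k\})$ is within $\tau_k$ of $\tilde\theta_k$. Its soft-thresholded value is then within $\min(|\tilde\theta_k|,2\tau_k)$ of $\tilde\theta_k$.

On this event, using (5) for the blocks outside $\mathcal K$, the total error is at most
$$2\sum_{k\in J(S)\cap\mathcal K}\tau_k+2M\epsilon+Cn^{-1/2}.$$
For an active block, (12) with $K'=K=\{k\}$ holds without (A2). Together with (7), (9) and Lemma 2(a), it gives $\|r_2(\{k\})\|_2\le C\sigma_kn^{-1/2}$. Minkowski's inequality yields the stated bound, because $\sigma_0\ge C^{-1}$ and the exceptional event contributes at most $C/n$. ∎
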